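# Oracle Rates under Heterogeneous Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider additive regression, $z=f_\star(x)+g_\star(y)+\sigma\xi$ with Gaussian noise, when the joint law of $(x,y)$ shifts between training and testing by much more than the law of $y$. Simchowitz, Ajay, Agrawal and Krishnamurthy (2023) bounded the test risk of empirical risk minimization (ERM) over $\mathcal F+\mathcal G$. In their bound, the joint shift multiplies the rate of $\mathcal F$ plus the squared sup-norm Dudley integral of $\mathcal G$. Under the same assumptions, we show that only the $L_2$ entropy of $\mathcal G$ *above the noise level* matters. For entropy $s^{-p}$ with $p>2$, this reduces the nuisance term from $n^{-2/p}$ to $1/n$, below the squared rate of orthogonal machine learning. Adding Gaussian noise to the labels removes the term altogether, for every bounded $\mathcal G$. A matching lower bound shows that plain ERM cannot always remove it, which settles a question left open in that work. The proofs rest on a rotation inequality for the loss profiled over $\mathcal G$.

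## 1 Introduction

The usual way to control a predictor under covariate shift is to multiply its training risk by a density ratio. This charges every part of the model for the largest shift, even if the part that is hardest to learn sees almost none.

**Example 1.1.** A response depends on a dose $x$ through a simple curve, and on a medical image $y$ through a complicated function. A hospital changes its dosing policy but keeps treating the same population. The law of $(x,y)$ changes a great deal, and the law of $y$ does not change. Should the cost of the new policy depend on how hard the images are to model?

Simchowitz, Ajay, Agrawal and Krishnamurthy (2023), henceforth SAAK, formalized this question for additive models. With $\nu_{x,y}$ and $\nu_y$ the joint and marginal density ratios, their main theorem bounds the test risk of ERM by

$$\nu_{x,y}\big(\mathrm{rate}_n(\mathcal F)+\mathrm{rate}_{n,\star}(\mathcal G)^2\big)+\nu_y\,\mathrm{rate}_n(\mathcal G).\tag{1.1}$$

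Here $\mathrm{rate}_n$ is the usual squared-error rate, and $\mathrm{rate}_{n,\star}$ is an unlocalized Dudley integral in the sup norm. We call the term that involves $\mathcal G$ and multiplies $\nu_{x,y}$ the *nuisance term*. Orthogonal machine learning has the nuisance term $\mathrm{rate}_n(\mathcal G)^2$, which can be smaller. SAAK asked whether the gap is due to their analysis or to ERM itself.

**Contributions.** We work under the assumptions of SAAK.

1. For ERM, the nuisance term involves only the $L_2$ entropy of $\mathcal G$ at scales above a constant multiple of $\sigma$ (Theorem 1). At a fixed noise level it is $O(1/n)$ for every class with finite entropy, however fast that entropy grows.
2. ERM on labels with added Gaussian noise has no nuisance term (Theorem 2). Its test risk is of order $\nu_{x,y}\,\mathrm{rate}_n(\mathcal F)+\nu_y\,\mathrm{rate}_n(\mathcal G)$.
3. The nuisance term of Theorem 1 is attained, including its dependence on $\sigma$ (Theorem 3). In particular, plain ERM does not always match orthogonal learning.
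4. Under a weak moment condition, plain ERM has no nuisance term either (Theorem 4).

The table compares nuisance terms for a fixed envelope and noise level, once $n$ meets each result's sample-size condition. In the last column, $d_1=\log|\mathcal F|$, $d_2=\log|\mathcal G|$, and $a,b>0$ are constants.

| | entropy $s^{-p}$, $p>2$ | finite classes, hypercontractive case |
|---|---|---|
| ERM (SAAK) | $n^{-2/p}$ | $\frac{d_2}{n}\big[(d_2/n)^{a}+(d_1/d_2)^{b}\big]$ |
| Orthogonal learning, $\mathrm{rate}_n(\mathcal G)^2$ | $n^{-2/p}$ | $(d_2/n)^2$ |
| ERM (this paper) | $1/n$ | $0$ |
| ERM with added noise (this paper) | $0$ | $0$ |

**Proof Techniques.** Let $h$ be the error in $f$, centered given $y$. SAAK bound the largest empirical correlation between $h$ and an error in $g$, a quantity of first order in $h$. We instead ask how much better $\mathcal G$ fits $\sigma\xi-h$ than it fits the noise $\sigma\xi$ alone.

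After symmetrization, the perturbation by $h$ becomes a small rotation of each Gaussian coordinate, plus a remainder of order $h^2/\sigma$. Rotations preserve the law of the noise, so their effect can be bounded without covering $\mathcal G$. Only the remainder interacts with the complexity of $\mathcal G$. At scales below $\sigma$, the curvature of the square loss absorbs it.

**Related Work.** The model, the conditional completeness assumption, the risk decomposition, and the idea of comparing ERM with $(f_\star,\hat g+\beta_{\hat f})$ all come from SAAK. Oracle rates for one additive component have been obtained for penalized least squares under smoothness conditions (van de Geer and Muro, 2014), for linear sieves (Wahl, 2014), and for shape-restricted components under an entropy condition on the other class (Han and Wellner, 2018). In the partially linear model with a *linear* nuisance class, the squared-rate term can be avoided (Donald and Newey, 1994). Our results need no linearity, convexity or smoothness of either class.

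For general nuisance classes, orthogonal learning pays the squared nuisance rate (Chernozhukov et al., 2018; Foster and Syrgkanis, 2023). Higher powers are possible when the treatment residual is suitably non-Gaussian (Mackey et al., 2018; Jin et al., 2025). That condition concerns $x$, whereas we use the noise in $z$. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) determine the minimax rates for black-box partially linear models. These rates still contain the squared nuisance rate, and we compare with them in Section 3.2.

Our rotation is a coordinatewise form of the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986). We combine it with Talagrand's comparison theorem and the chain rule of Maurer (2016).

## 2 Theoretical Setup

Let $P=P_{\mathrm{train}}$ and $P_{\mathrm{test}}$ be laws of $(x,y,z)\in\mathcal X\times\mathcal Y\times\mathbb R$, where $\mathcal X,\mathcal Y$ are standard Borel spaces. Let $\mathcal F$ and $\mathcal G$ be classes of real functions on $\mathcal X$ and $\mathcal Y$. We assume that all suprema below are measurable, as they are for countable classes.

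**Assumption 2.1 (Covariate shift).** Both laws have the same regression function.

**Assumption 2.2 (Additive model).** Under $P$, we have $z=f_\star(x)+g_\star(y)+\sigma\xi$, where $f_\star\in\mathcal F$, $g_\star\in\mathcal G$, $\sigma>0$, and $\xi\sim N(0,1)$ is independent of $(x,y)$.

**Empirical Risk Minimization.** Given $n$ independent draws from $P$, an ERM $(\hat f,\hat g)$ is any minimizer over $\mathcal F\times\mathcal G$ of

$$\hat L(f,g)=\frac1n\sum_{i=1}^n\big(z_i-f(x_i)-g(y_i)\big)^2 .$$

For $\mathsf e\in\{\mathrm{train},\mathrm{test}\}$, the excess risk is $R_{\mathsf e}(f,g)=\mathbb E_{\mathsf e}(f+g-f_\star-g_\star)^2$.

**Distribution Shift.** Let $\nu_{x,y}$ be the least constant such that the test law of $(x,y)$ is at most $\nu_{x,y}$ times its training law. Define $\nu_y\le\nu_{x,y}$ in the same way from the laws of $y$.

**Conditional Completeness.** Fix a regular conditional law of $x$ given $y$ under $P$, and put

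$$\beta_f(y)=\mathbb E[(f-f_\star)(x)\mid y],\qquad h_f=f-f_\star-\beta_f .$$

**Assumption 2.3 (Conditional completeness).** For some $\gamma\in(0,\infty]$, every pair with $R_{\mathrm{train}}(f,g)\le\gamma^2$ satisfies $g+\beta_f\in\mathcal G$.

SAAK print this assumption with $g-\beta_f$. We state the sign that is used in the proof of their Lemma B.3.

**Assumption 2.4 (Boundedness).** Both classes contain zero and take values in $[-B,B]$.

These assumptions allow arbitrarily rich nuisance classes. If $\beta_f\equiv0$ for all $f$, any $\mathcal G$ is complete with $\gamma=\infty$. If $x$ and $y$ are independent, each $\beta_f$ is constant. Then $\mathcal G=\mathcal G_0+[-3,3]$ is complete with $\gamma=1$, for any class $\mathcal G_0$ bounded by $1$ that contains $0$ and $g_\star$. Indeed, $R_{\mathrm{train}}(f,g_0+c)\le1$ forces $|c+\beta_f|\le3$.

**Notation.** Assumptions 2.1–2.4 hold throughout. The symbol $\lesssim$ hides universal constants only, and $\sigma_B=\max\{\sigma,B\}$. We write $\|h\|$ for the $L_2(P)$ norm, $\|X\|_{L_q}=(\mathbb E|X|^q)^{1/q}$, and $P_n$ for the empirical measure. On $\mathbb R^n$, put

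$$\langle u,v\rangle_n=\tfrac1n\textstyle\sum_iu_iv_i,\qquad \|v\|_n^2=\langle v,v\rangle_n,\qquad \|v\|_{1,n}=\tfrac1n\sum_i|v_i|.$$

Products and scalar functions of vectors act coordinatewise. We identify a function with its vector of sample values.

## 3 Results

Write $R_{\mathrm{train}}[f]=\|h_f\|^2$ for the error in the identifiable part of $f$. The following decomposition is Lemma 3.1 of SAAK.

**Lemma 3.1.** $R_{\mathrm{test}}(f,g)\le2\nu_{x,y}R_{\mathrm{train}}[f]+2\nu_yR_{\mathrm{train}}(f,g)$.

*Proof.* The prediction error is $h_f+u$, where $u=g-g_\star+\beta_f$ depends only on $y$. So the test risk is at most $2\nu_{x,y}\|h_f\|^2+2\nu_y\|u\|^2$. Since $\mathbb E[h_f\mid y]=0$, we have $\|u\|^2\le\|h_f+u\|^2$. ∎

Our improvements all concern $R_{\mathrm{train}}[\hat f]$, the only quantity multiplied by the joint shift.

### 3.1 Nonparametric Rates

Let $M(\mathcal H,s)$ be the supremum, over probability measures $Q$, of the log covering number of $\mathcal H$ by closed $L_2(Q)$ balls of radius $s$ with arbitrary centers. By the law of large numbers applied to finite packings, this agrees with the $\ell_2$ entropy of SAAK up to a factor of two in $s$. Define

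$$D_{\mathcal H}(r)=\inf_{0\le\alpha\le r}\Big\{\alpha+\frac1{\sqrt n}\int_\alpha^r\sqrt{M(\mathcal H,s)}\,ds\Big\},\qquad \mathrm{rate}_n(\mathcal H)=\inf\{r^2:\ r>0,\ \sigma_BD_{\mathcal H}(r)\le r^2\}.$$

This is the familiar least squares rate. It is at most $\sigma_B^2d/n$ when $\log|\mathcal H|\le d$. For entropy $O(s^{-p})$, it is $O(n^{-2/(2+p)})$ if $p<2$ and $O(n^{-1/p})$ if $p>2$.

Let $c_0\in(0,1)$ be a small universal constant, fixed in Section 4.2.

**Definition 3.1 (Noise-truncated Dudley functional).** Put

$$J(\epsilon)=\int_\epsilon^\infty\sqrt{M(\mathcal G,s)}\,ds,\qquad \mathscr D_{n,\sigma}(\mathcal G)=\inf_{\alpha\ge0}\Big\{\alpha+\frac{J(\max\{\alpha,c_0\sigma\})}{\sqrt n}\Big\}.$$

The integrand vanishes for $s\ge B$. In the ordinary Dudley functional, discarding the scales below $\alpha$ costs $\alpha$. Here the scales below $c_0\sigma$ are discarded at no cost.

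As in SAAK, we need enough samples for ERM to reach the region where completeness applies. For a confidence parameter $t\ge1$ and a small universal $c_1>0$, we require

$$\mathrm{rate}_n(\mathcal F)+\mathrm{rate}_n(\mathcal G)+\sigma_B^2t/n\le c_1\gamma^2.\tag{3.1}$$

**Theorem 1 (ERM).** *Under (3.1), with probability at least $1-e^{-t}$, every ERM satisfies*

$$R_{\mathrm{train}}[\hat f]\lesssim\mathrm{rate}_n(\mathcal F)+\mathscr D_{n,\sigma}(\mathcal G)^2+\frac{\sigma_B^2t}{n},$$

$$R_{\mathrm{test}}(\hat f,\hat g)\lesssim\nu_{x,y}\Big(\mathrm{rate}_n(\mathcal F)+\mathscr D_{n,\sigma}(\mathcal G)^2+\frac{\sigma_B^2t}{n}\Big)+\nu_y\,\mathrm{rate}_n(\mathcal G).$$

The functional $\mathscr D_{n,\sigma}(\mathcal G)$ is at most the untruncated $L_2$ Dudley functional, which is at most a constant times the sup-norm one. So Theorem 1 implies (1.1) at every noise level. Taking $\alpha=0$ gives a bound that involves a single scale:

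$$\mathscr D_{n,\sigma}(\mathcal G)^2\le\frac{B^2\,M(\mathcal G,c_0\sigma)}{n}.\tag{3.2}$$

For instance, let $\mathcal F$ be finite, let $\mathcal G$ have entropy of order $s^{-p}$ with $p\ge3$, and let $\nu_y=O(1)$ and $\nu_{x,y}=n^{1-1/p}$. Then (1.1) does not tend to zero. Theorem 1 gives $O(n^{-1/p})$, the same bound as with no shift.

If $\sigma\ge B/c_0$, the right side of (3.2) is zero. The learner can always arrange this. Define *noisy ERM* as ERM run on the labels $z_i+(B/c_0)\omega_i$, where the $\omega_i$ are fresh standard normal variables.

**Theorem 2 (Oracle rate).** *Under (3.1), with probability at least $1-e^{-t}$, every noisy ERM satisfies*

$$R_{\mathrm{train}}[\hat f]\lesssim\mathrm{rate}_n(\mathcal F)+\frac{\sigma_B^2t}{n},\qquad R_{\mathrm{test}}(\hat f,\hat g)\lesssim\nu_{x,y}\Big(\mathrm{rate}_n(\mathcal F)+\frac{\sigma_B^2t}{n}\Big)+\nu_y\,\mathrm{rate}_n(\mathcal G).$$

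Up to a universal constant, the first bound is the standard guarantee for least squares over $\mathcal F$ when $g_\star$ is known. The procedure does not split the sample or estimate $\beta_f$, and it needs no knowledge of $\sigma$ or $P_{\mathrm{test}}$.

### 3.2 Comparison with Orthogonal ML

Without added noise, the nuisance term cannot be dropped.

**Theorem 3 (Lower bound for ERM).** *There is a universal $m_0$ with the following property. For all integers $m_0\le m\le n$, all $\sigma>0$ and all $1\le\nu\le n/m$, there is an instance with*

$$B=6\sigma,\quad\gamma=\infty,\quad|\mathcal F|=2,\quad|\mathcal G|=5^m,\quad\nu_y=1,\quad\nu_{x,y}=\nu,$$

*in which, with probability at least $0.9$, every ERM satisfies*

$$R_{\mathrm{train}}[\hat f]\gtrsim\frac{\sigma^2m}{n},\qquad R_{\mathrm{test}}(\hat f,\hat g)\gtrsim\nu\,\frac{\sigma^2m}{n}.$$

By (3.2), this matches Theorem 1 up to constants. It has three consequences.

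**The question of SAAK.** Their bound differs from the orthogonal one in two ways: it uses sup-norm entropy, and it is not localized. Theorem 1 shows that the first difference comes from the analysis. The second is a real limitation of ERM. For $\sigma=1$ and $m\asymp\sqrt n$, the orthogonal bound $1/n+(m/n)^2$ is $O(1/n)$, while ERM has $R_{\mathrm{train}}[\hat f]\gtrsim n^{-1/2}$.

**Added noise can restore consistency.** In the same instance, take $\nu=n/m$. The test risk of ERM stays bounded away from zero. That of noisy ERM is $O((\nu+m)/n)=O(n^{-1/2})$.

**The dependence on $\sigma$ is sharp.** Fix $p>2$ and $B=1$, and consider classes with $|\mathcal F|=2$ and $M(\mathcal G,s)\le2(6/s)^p$. Let $n^{-1/p}\le\sigma\le\min\{1/6,m_0^{-1/p}\}$. At constant confidence, Theorem 1 gives $R_{\mathrm{train}}[\hat f]\le C_p\,\sigma^{2-p}/n$. The instance of Theorem 3 with $m=\lfloor\sigma^{-p}\rfloor$ satisfies the entropy bound and has error $\gtrsim\sigma^{2-p}/n$. So the worst-case error *decreases* as the noise grows. It reaches the rate $n^{-2/p}$ of (1.1) only at the endpoint $\sigma\asymp n^{-1/p}$.

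For well-specified black-box partially linear models, Gu (2026) and Hu and Simchi-Levi (2026) show that the minimax squared error is $1/n$ plus the squared nuisance rate. This does not conflict with Theorem 2, because their model imposes neither conditional completeness nor independent Gaussian noise. We claim no improvement in their model. Theorem 2 shows that the squared-rate barrier is absent under the assumptions of SAAK.

### 3.3 Moment Conditions and Finite Function Classes

In Theorem 3, the wrong candidate for $f$ is large on an event of small probability. A uniform integrability condition rules this out.

**Theorem 4 (Oracle rate without added noise).** *Suppose that (3.1) holds and that, for some $K>0$ and all $f\in\mathcal F$,*

$$\mathbb E\big[h_f^2\,\mathbf 1\{|h_f|>K\|h_f\|\}\big]\le\frac{c_0\sigma}{B}\|h_f\|^2,\qquad K\,J(c_0\sigma)\le c_0\sigma\sqrt n.\tag{3.3}$$

*Then the conclusions of Theorem 2 hold for plain ERM.*

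Suppose, for example, that $\|h_f\|_{L_k}\le\kappa\|h_f\|$ for all $f$ and some $k>2$. The expectation in (3.3) is then at most $\kappa^kK^{2-k}\|h_f\|^2$, so we may take $K=(\kappa^kB/(c_0\sigma))^{1/(k-2)}$. If $\log|\mathcal F|\le d_1$ and $\log|\mathcal G|\le d_2$, the second condition holds once $n\ge(KB/(c_0\sigma))^2d_2$. We obtain

$$R_{\mathrm{test}}(\hat f,\hat g)\lesssim\frac{\sigma_B^2}{n}\big(\nu_{x,y}(d_1+t)+\nu_yd_2\big).\tag{3.4}$$

This removes the term containing $\nu_{x,y}d_2$ from Theorem 3 of SAAK, under a sample-size condition that depends on $B/\sigma$. Noisy ERM satisfies (3.4) with no moment condition, and in that generality the bound is minimax optimal.

**Proposition 3.2.** *Let $d_1,d_2$ be positive integers, and let $1\le\nu_2\le\nu_1$ satisfy $\nu_1d_1+\nu_2d_2\le n$. There are classes of sizes $2^{d_1}$ and $2^{d_2}$, and covariate laws, with $B=\sigma$, $\gamma=\infty$, $\nu_{x,y}=\nu_1$ and $\nu_y=\nu_2$, such that every estimator has expected test risk $\gtrsim\sigma^2(\nu_1d_1+\nu_2d_2)/n$ for some $(f_\star,g_\star)$.*

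Theorem 3 and Proposition 3.2 are proved in Appendix C.

## 4 Analysis Overview

We derive the upper bounds from one statement in terms of localized Gaussian complexities. For $A\subset\mathbb R^n$ and a standard Gaussian vector $\xi$, write

$$\mathscr G_n(A)=\mathbb E\sup_{a\in A}\langle\xi,a\rangle_n,\qquad\mathrm{rad}(A)=\sup_{a\in A}\|a\|_n.$$

For a class $\mathcal H\ni0$, put $\mathcal H(r)=\{h\in\mathcal H:\|h\|\le r\}$. Let $\Gamma(\mathcal H,r)=\mathbb E\sup_{h\in\mathcal H(r)}\langle\xi,h\rangle_n$, where the expectation is also over the covariates. The *critical radius* is

$$\delta_n(\mathcal H)=\inf\{r>0:\ \sigma_B\Gamma(\mathcal H,s)\le rs\ \text{ for all }s\ge r\}.$$

We apply it to two classes, each of which contains zero and is bounded by $4B$:

$$\mathcal F_{\mathrm{cnt}}=\{h_f:f\in\mathcal F\},\qquad\mathcal H_{\mathrm{cnt}}=\mathcal F+\mathcal G-f_\star-g_\star.$$

**Theorem 5 (General form).** *For $t\ge1$, with probability at least $1-e^{-t}$, every ERM satisfies:*

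*(a) $R_{\mathrm{train}}(\hat f,\hat g)\lesssim\delta_n(\mathcal H_{\mathrm{cnt}})^2+\sigma_B^2t/n$.*

*(b) If $R_{\mathrm{train}}(\hat f,\hat g)\le\gamma^2$, then $R_{\mathrm{train}}[\hat f]\lesssim\delta_n(\mathcal F_{\mathrm{cnt}})^2+\mathscr D_{n,\sigma}(\mathcal G)^2+\sigma_B^2t/n$.*

*Under (3.3), the same holds with $\mathscr D_{n,\sigma}(\mathcal G)$ deleted.*

### 4.1 Learning-Theoretic Preliminaries

We use two published results, stated in our normalization. In both, $A\subset\mathbb R^n$ is bounded and contains $0$.

**Fact 1** (Talagrand's comparison theorem; Vershynin, 2018, Theorems 8.5.5 and 8.6.1). *Let $(Y_a)_{a\in A}$ have continuous paths, and suppose that $\mathbb Ee^{\lambda(Y_a-Y_{a'})}\le\exp(\lambda^2b^2\|a-a'\|_n^2/n)$ for all $a,a'\in A$ and $\lambda\in\mathbb R$. Then, for $q\ge2$,*

$$\Big\|\sup_{a\in A}|Y_a-Y_0|\Big\|_{L_q}\lesssim b\Big(\mathscr G_n(A)+\mathrm{rad}(A)\sqrt{q/n}\Big).$$

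**Fact 2** (Maurer, 2016, Theorem 2). *Let $\mathcal T$ be a family of maps $T:A\to\mathbb R^n$ with $T(0)=0$. Suppose that, for all $a,a'\in A$,*

$$\sup_{T}\|T(a)-T(a')\|_n\le b_1\|a-a'\|_n,\qquad\mathbb E\sup_{T}\langle\xi,T(a)-T(a')\rangle_n\le b_2\|a-a'\|_n.$$

*Then $\mathscr G_n(\{T(a):T\in\mathcal T,\,a\in A\})\lesssim b_1\mathscr G_n(A)+b_2\,\mathrm{rad}(A)$.*

Maurer states this for finite sets. The general case follows by taking the supremum over finite subsets.

The next two lemmas are routine and are proved in Appendix B.

**Lemma 4.1 (Localization).** *Let $\mathcal H\ni0$ be bounded by $4B$. Let $\eta\in(0,1)$, $q\ge2$ and $r>0$ satisfy $\delta_n(\mathcal H)+\sigma_B\sqrt{q/n}\le\eta r$. Let $\hat A\subset\mathbb R^n$ be the set of sample values of $\mathcal H(r)$, and let $\hat\rho=\mathrm{rad}(\hat A)$.*

*(i) If $\phi$ is $L$-Lipschitz on $[-4B,4B]$ and $\phi(0)=0$, then $\big\|\sup_{h\in\mathcal H(r)}|(P_n-P)\phi(h)|\big\|_{L_q}\lesssim L\eta r^2/\sigma_B$.*

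*(ii) $\|\hat\rho\|_{L_q}^2\le\|\hat\rho^2\|_{L_q}\lesssim r^2$.*

*(iii) $\big\|\mathscr G_n(\hat A)+\hat\rho\sqrt{q/n}\big\|_{L_q}\lesssim\eta r^2/\sigma_B$.*

**Lemma 4.2.** *We have $\delta_n(\mathcal F_{\mathrm{cnt}})^2\lesssim\mathrm{rate}_n(\mathcal F)$ and $\delta_n(\mathcal H_{\mathrm{cnt}})^2\lesssim\mathrm{rate}_n(\mathcal F)+\mathrm{rate}_n(\mathcal G)$. Multiplying $\sigma_B$ by $\lambda\ge1$ multiplies $\mathrm{rate}_n$ by at most $\lambda^2$.*

### 4.2 Proof of the Upper Bounds

Let $U\subset[-2B,2B]^n$ be the set of sample values of $\mathcal G-g_\star$. The improvement in fit that $\mathcal G$ can achieve on a vector $v$ is measured by

$$\Phi(v)=\sup_{u\in U}\Big\{\langle v,u\rangle_n-\tfrac12\|u\|_n^2\Big\}=\tfrac12\|v\|_n^2-\tfrac12\inf_{u\in U}\|v-u\|_n^2.$$

The function $\Phi$ is convex even if $\mathcal G$ is not. It depends on the data only through $y_{1:n}$.

**Lemma 4.3 (Basic inequality).** *If an ERM has $R_{\mathrm{train}}(\hat f,\hat g)\le\gamma^2$, then $h=h_{\hat f}$ satisfies*

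$$\|h\|_n^2\le2\sigma\langle\xi,h\rangle_n+2\big[\Phi(\sigma\xi-h)-\Phi(\sigma\xi)\big].$$

*Proof.* By completeness, $u=\hat g+\beta_{\hat f}-g_\star$ belongs to $U$. Hence

$$\|\sigma\xi-h\|_n^2-2\Phi(\sigma\xi-h)\le\|\sigma\xi-h-u\|_n^2=\hat L(\hat f,\hat g)\le\inf_{g\in\mathcal G}\hat L(f_\star,g)=\|\sigma\xi\|_n^2-2\Phi(\sigma\xi).$$

Expand the first square. ∎

Each value of $\Phi$ may be large, so we must bound the difference directly. The first step makes the perturbation Gaussian. Let $\zeta$ be a standard Gaussian vector independent of everything else.

**Lemma 4.4 (Symmetrization).** *For $r>0$ and $q\ge2$,*

$$\Big\|\sup_{h\in\mathcal F_{\mathrm{cnt}}(r)}\Phi(\sigma\xi-h)-\Phi(\sigma\xi)\Big\|_{L_q}\le\Big\|\sup_{h\in\mathcal F_{\mathrm{cnt}}(r)}\Phi(\sigma\xi+\sqrt{2\pi}\,h\zeta)-\Phi(\sigma\xi)\Big\|_{L_q}.$$

The second step is our main technical result. For $\tau\in(0,\infty]$, define the $2$-Lipschitz function

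$$\chi_\tau(v)=\int_0^{|v|}\min\{2,s/\sigma\}\,\mathbf 1\{s>\tau\}\,ds\ \le\ \frac{v^2}{2\sigma}\mathbf 1\{|v|>\tau\}.$$

Only Theorem 4 needs a finite $\tau$. Elsewhere $\tau=\infty$ and $\chi_\tau=0$.

**Proposition 4.5 (Rotation inequality).** *Fix $y_{1:n}$ and a bounded set $A\subset\mathbb R^n$ containing $0$, and let $\rho=\mathrm{rad}(A)$. For all $\epsilon>0$, $\tau\in(0,\infty]$ and $q\ge2$,*

$$\begin{aligned}\Big\|\sup_{a\in A}\Phi(\sigma\xi+a\zeta)-\Phi(\sigma\xi)\Big\|_{L_q}\lesssim{}&B\Big(\mathscr G_n(A)+\rho\sqrt{q/n}\Big)+\epsilon\min\Big\{\rho,\frac{\rho^2}{\sigma}\Big\}\\&+\min\Big\{1,\frac\tau\sigma\Big\}\frac{\rho\,J(\epsilon)}{\sqrt n}+B\sup_{a\in A}\|\chi_\tau(a)\|_{1,n}.\end{aligned}\tag{4.1}$$

The gain is in the second term. A direct bound on correlations charges $\epsilon\rho$ for the scales of $\mathcal G$ below $\epsilon$, while (4.1) charges $\epsilon\rho^2/\sigma$. Lemma 4.4 and Proposition 4.5 are proved in Appendix A.

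**Proof of Theorem 5.** No implicit constant in Steps 1–3 depends on $c_0$. We first treat (b). Put

$$r_0=\frac{1}{c_0}\Big(\delta_n(\mathcal F_{\mathrm{cnt}})+\sigma_B\sqrt{t/n}+\mathscr D_{n,\sigma}(\mathcal G)\Big),\qquad r_k=2^kr_0,\qquad q_k=4^kt,$$

omitting $\mathscr D_{n,\sigma}(\mathcal G)$ when (3.3) is assumed. Define

$$W(h)=\big(\|h\|^2-\|h\|_n^2\big)+2\sigma\langle\xi,h\rangle_n+2\big[\Phi(\sigma\xi-h)-\Phi(\sigma\xi)\big],\qquad S_k=\sup_{h\in\mathcal F_{\mathrm{cnt}}(r_k)}W(h).$$

All three parts of $W$ vanish at $h=0$, so their suprema are nonnegative. We claim that

$$\|S_k\|_{L_{q_k}}\lesssim c_0r_k^2\qquad\text{for all }k\ge1.\tag{4.2}$$

Write $(r,q)=(r_k,q_k)$. This pair satisfies the hypothesis of Lemma 4.1 with $\eta=c_0$.

*Step 1: the terms without $\Phi$.* Lemma 4.1(i), with $\phi(v)=v^2$ and $L=8B$, shows that the first part of $W$ contributes $\lesssim c_0r^2$. For the second part, apply Fact 1 to $\langle\xi,a\rangle_n$ conditionally on the covariates, and then use Lemma 4.1(iii). This also gives $\lesssim c_0r^2$.

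*Step 2: the term with $\Phi$.* Apply Lemma 4.4. Then condition on the covariates and apply Proposition 4.5 with $A=\sqrt{2\pi}\,\hat A$. It remains to bound the $L_q$ norms, over the covariates, of the four terms in (4.1). The first is $\lesssim c_0r^2$ by Lemma 4.1(iii).

Suppose that (3.3) is not assumed. Since $\mathscr D_{n,\sigma}(\mathcal G)<c_0r$, there is an $\alpha\ge0$ such that $\epsilon=\max\{\alpha,c_0\sigma\}$ satisfies $\alpha+J(\epsilon)/\sqrt n\le c_0r$. Take $\tau=\infty$, so that the fourth term vanishes. The second and third terms sum to at most

$$\alpha\rho+c_0\rho^2+\rho J(\epsilon)/\sqrt n\le c_0(r\rho+\rho^2).$$

By Lemma 4.1(ii), this has $L_q$ norm $\lesssim c_0r^2$.

*Step 3: the term with $\Phi$ under (3.3).* Take instead $\epsilon=c_0\sigma$ and $\tau=\sqrt{2\pi}Kr$. The second term of (4.1) is at most $c_0\rho^2$. The third is at most $\sqrt{2\pi}\,r\rho\,KJ(c_0\sigma)/(\sigma\sqrt n)\le\sqrt{2\pi}\,c_0r\rho$. For the fourth, every $h\in\mathcal F_{\mathrm{cnt}}(r)$ satisfies

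$$B\,\mathbb E\chi_\tau(\sqrt{2\pi}h)\le\frac{\pi B}{\sigma}\,\mathbb E\big[h^2\mathbf 1\{|h|>K\|h\|\}\big]\le\pi c_0r^2.$$

By Lemma 4.1(i), replacing this expectation by the empirical mean, uniformly in $h$, costs $\lesssim c_0r^2$ in $L_q$. This proves (4.2) in both cases.

*Step 4: peeling.* Fix $c_0$ small enough that (4.2) gives $\|S_k\|_{L_{q_k}}\le r_k^2/12$. Markov's inequality yields

$$\Pr\big[S_k>r_k^2/4\text{ for some }k\ge1\big]\le\sum_{k\ge1}e^{-4^kt}\le\tfrac12e^{-t}.$$

Work outside this event. For an ERM as in (b), Lemma 4.3 says that $h=h_{\hat f}$ satisfies $\|h\|^2\le W(h)$. If $r_{k-1}<\|h\|\le r_k$ for some $k\ge1$, then $\|h\|^2\le S_k\le r_{k-1}^2$, a contradiction. Hence $\|h\|\le r_0$, which is (b).

For (a), the error $h=\hat f+\hat g-f_\star-g_\star$ satisfies $\|h\|_n^2\le2\sigma\langle\xi,h\rangle_n$, because $\hat L(\hat f,\hat g)\le\hat L(f_\star,g_\star)$. Repeat Steps 1 and 4 for $\mathcal H_{\mathrm{cnt}}$, with $\Phi$ and $\mathscr D_{n,\sigma}$ omitted. A union bound finishes the proof. ∎

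**Proof of Theorems 1, 2 and 4.** For small $c_1$, Theorem 5(a), Lemma 4.2 and (3.1) give $R_{\mathrm{train}}(\hat f,\hat g)\le\gamma^2$, so Theorem 5(b) applies. Theorems 1 and 4 now follow from Lemmas 4.2 and 3.1, using $\nu_y\le\nu_{x,y}$.

The labels of noisy ERM satisfy Assumption 2.2 with noise level $\sigma'=(\sigma^2+B^2/c_0^2)^{1/2}$. Since $c_0\sigma'\ge B$, we have $\mathscr D_{n,\sigma'}(\mathcal G)=0$. Since $\sigma_B\le\sigma'\le2\sigma_B/c_0$, Lemma 4.2 shows that every other term in Theorem 1 and in (3.1) grows by at most the universal factor $4/c_0^2$. After shrinking $c_1$ by that factor, Theorem 2 follows from Theorem 1. ∎

## 5 Discussion

In the additive model of SAAK, the complex component need not add anything to the cost of a joint shift. For plain ERM it contributes only through the structure of $\mathcal G$ that is visible above the noise. Raising the noise level to a constant multiple of the envelope removes that contribution too.

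The results have three limitations. First, we keep conditional completeness, which is a substantive assumption. Second, the rotation uses the Gaussian noise of Assumption 2.2 in an essential way, and we make no claim for general sub-Gaussian noise. Third, $c_0$ inherits the constants of the majorizing measure theorem, so Theorem 2 is a statement about rates and does not say how much noise to add in practice.

## A Proofs of the Main Technical Results

### A.1 Proof of Lemma 4.4

Given $y_{1:n}$, draw a conditionally independent copy $x'_{1:n}$ of $x_{1:n}$, independent of $\xi$. Write $h'=(h(x_i',y_i))_{i\le n}$. For a family of vectors $v_h$ indexed by $h\in\mathcal F_{\mathrm{cnt}}(r)$, abbreviate

$$Z[v_h]=\sup_h\Phi(\sigma\xi+v_h)-\Phi(\sigma\xi).$$

Every such variable below is nonnegative, since $h=0$ gives $v_h=0$.

We have $\mathbb E[h'\mid x_{1:n},y_{1:n},\xi]=0$, and $\Phi$ is convex and determined by $y_{1:n}$. So Jensen's inequality gives

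$$\|Z[-h]\|_{L_q}\le\|Z[h'-h]\|_{L_q}.$$

Let $\varepsilon=\mathrm{sign}(\zeta)$. Exchanging $x_i$ and $x_i'$ wherever $\varepsilon_i=-1$ preserves the joint law of $(x_{1:n},x'_{1:n},y_{1:n},\xi)$. Hence $Z[h'-h]$ has the same law as $Z[\varepsilon(h'-h)]$. By convexity,

$$Z[\varepsilon(h'-h)]\le\tfrac12Z[2\varepsilon h']+\tfrac12Z[-2\varepsilon h],$$

and both variables on the right have the law of $Z[2\varepsilon h]$. Finally, $\mathbb E[\sqrt{2\pi}\,\zeta\mid\varepsilon]=2\varepsilon$. A second use of Jensen's inequality gives $\|Z[2\varepsilon h]\|_{L_q}\le\|Z[\sqrt{2\pi}\,h\zeta]\|_{L_q}$. ∎

### A.2 Rotations Do Not See the Complexity of $\mathcal G$

Put $N(w)=\sup_{u\in U}\langle w,u\rangle_n$. By the definition of $\Phi$,

$$\Phi(v+w)\le\Phi(v)+N(w),\qquad0\le N(w)\le2B\|w\|_{1,n}.\tag{A.1}$$

For $a\in\mathbb R^n$, rotate each pair $(\xi_i,\zeta_i)$ by the angle $a_i/\sigma$:

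$$\xi^a=\cos(a/\sigma)\,\xi+\sin(a/\sigma)\,\zeta,\qquad\zeta^a=-\sin(a/\sigma)\,\xi+\cos(a/\sigma)\,\zeta.$$

For each fixed $a$, the vectors $\xi^a$ and $\zeta^a$ are independent and standard Gaussian.

**Lemma A.1.** *The process $Y_a=\Phi(\sigma\xi^a)$ satisfies, for all $a,a'\in\mathbb R^n$ and $\lambda\in\mathbb R$,*

$$\mathbb Ee^{\lambda(Y_a-Y_{a'})}\le\exp\big(2\lambda^2B^2\|a-a'\|_n^2/n\big).$$

*Proof.* By (A.1), $\Phi$ is $(2B/n)$-Lipschitz in each coordinate. Convolving with a narrow Gaussian preserves this property and approximates $\Phi$ uniformly. So we may assume that $\Phi$ is smooth, with $|\partial_i\Phi|\le2B/n$.

Let $a(\theta)=a'+\theta(a-a')$. Differentiating along this path gives

$$Y_a-Y_{a'}=\int_0^1V_\theta\,d\theta,\qquad V_\theta=\sum_{i=1}^n\partial_i\Phi\big(\sigma\xi^{a(\theta)}\big)\,(a_i-a_i')\,\zeta_i^{a(\theta)}.$$

Given $\xi^{a(\theta)}$, the variable $V_\theta$ is a centered Gaussian with variance at most $4B^2\|a-a'\|_n^2/n$. By Jensen's inequality, $\mathbb Ee^{\lambda(Y_a-Y_{a'})}\le\int_0^1\mathbb Ee^{\lambda V_\theta}d\theta$, and the claim follows. ∎

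### A.3 A Weighted Dudley Bound

Covering a class in a reweighted metric is a standard device (Pollard, 1990). We use two weightings at once, so that the fine scales cost only an $\ell_1$ norm.

**Lemma A.2.** *For all $w\in\mathbb R^n$ and $\epsilon>0$,*

$$\mathbb EN(w\xi)\lesssim\epsilon\|w\|_{1,n}+\|w\|_n\,J(\epsilon)/\sqrt n.$$

*Proof.* Translating $U$ does not change the expectation, so it equals $\mathbb E\sup_{g\in\mathcal G}\langle w\xi,g\rangle_n$. This is at most $B\|w\|_{1,n}$, which settles the case $\epsilon>B/2$. Assume now that $\epsilon\le B/2$, $w\ne0$ and $J(\epsilon)<\infty$. Define the probability measure

$$Q=\frac1{2n}\sum_{i=1}^n\Big(\frac{|w_i|}{\|w\|_{1,n}}+\frac{w_i^2}{\|w\|_n^2}\Big)\delta_{y_i}.$$

Every function $\ell$ on $\mathcal Y$ satisfies

$$\langle|w|,\ell^2\rangle_n\le2\|w\|_{1,n}\|\ell\|_{L_2(Q)}^2,\qquad\|w\ell\|_n^2\le2\|w\|_n^2\|\ell\|_{L_2(Q)}^2.\tag{A.2}$$

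Let $s_k=2^{-k}B$, and choose $m\ge0$ with $2\epsilon\le s_m<4\epsilon$. Put $\pi_0g=0$. For $1\le k\le m$, let $\pi_kg$ be a point nearest to $g$ in a minimal $s_k$-cover of $\mathcal G$ in $L_2(Q)$.

By Cauchy–Schwarz and the first inequality in (A.2),

$$\mathbb E\sup_g\langle w\xi,g-\pi_mg\rangle_n\le\mathbb E\big[\langle|w|,\xi^2\rangle_n^{1/2}\big]\,\big(2\|w\|_{1,n}\big)^{1/2}s_m\le4\sqrt2\,\epsilon\|w\|_{1,n}.$$

At level $k$ there are at most $e^{2M(\mathcal G,s_k)}$ links $\pi_kg-\pi_{k-1}g$, each of $L_2(Q)$ norm at most $3s_k$. The second inequality in (A.2) and the Gaussian maximal inequality give

$$\mathbb E\sup_g\langle w\xi,\pi_kg-\pi_{k-1}g\rangle_n\lesssim\frac{\|w\|_n}{\sqrt n}\,s_k\sqrt{M(\mathcal G,s_k)}\le\frac{2\|w\|_n}{\sqrt n}\int_{s_{k+1}}^{s_k}\sqrt{M(\mathcal G,s)}\,ds.$$

Sum over $1\le k\le m$, and use $s_{m+1}\ge\epsilon$. ∎

### A.4 Proof of Proposition 4.5

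Define $\psi_1(v)=\sigma-\sigma\cos(v/\sigma)$ and $\psi_2(v)=v-\sigma\sin(v/\sigma)$. Then we have the exact identity

$$\sigma\xi+a\zeta=\sigma\xi^a+\psi_1(a)\,\xi+\psi_2(a)\,\zeta.$$

Both functions vanish at $0$ and satisfy $|\psi_j'(v)|\le\min\{2,|v|/\sigma\}$. Put $L=\min\{2,\tau/\sigma\}$ and $\phi_j(v)=\int_0^v\psi_j'(s)\mathbf 1\{|s|\le\tau\}\,ds$. Then $|\psi_j-\phi_j|\le\chi_\tau$, and

$$|\phi_j(v)-\phi_j(v')|\le|v-v'|\,\min\Big\{L,\frac{|v|+|v'|}{\sigma}\Big\}.\tag{A.3}$$

Repeated use of (A.1) gives

$$\Phi(\sigma\xi+a\zeta)-\Phi(\sigma\xi)\le(Y_a-Y_0)+N(\phi_1(a)\xi)+N(\phi_2(a)\zeta)+2B\big\langle\chi_\tau(a),|\xi|+|\zeta|\big\rangle_n.\tag{A.4}$$

The supremum of the left side over $A$ is nonnegative. It therefore suffices to bound, in $L_q$, the supremum of each term on the right. Write $\Lambda=\mathscr G_n(A)+\rho\sqrt{q/n}$.

**The rotation.** Lemma A.1 and Fact 1 give $\|\sup_a|Y_a-Y_0|\|_{L_q}\lesssim B\Lambda$.

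**The second-order remainders.** Fix $j\in\{1,2\}$. We apply Fact 2 to the maps $T_u(a)=\phi_j(a)u$, for $u\in U$. They vanish at $0$, and we may take $b_1=4B$. For $a,a'\in A$, let $w=\phi_j(a)-\phi_j(a')$. By (A.3) and Cauchy–Schwarz,

$$\|w\|_n\le L\|a-a'\|_n,\qquad\|w\|_{1,n}\le2\min\{1,\rho/\sigma\}\,\|a-a'\|_n.$$

Since $\sup_u\langle\xi,T_u(a)-T_u(a')\rangle_n=N(w\xi)$, Lemma A.2 shows that we may take

$$b_2\lesssim\epsilon\min\{1,\rho/\sigma\}+L\,J(\epsilon)/\sqrt n.$$

Thus the set $V=\{\phi_j(a)u:a\in A,\,u\in U\}$ satisfies $\mathscr G_n(V)\lesssim B\mathscr G_n(A)+b_2\rho$. It contains $0$ and has radius at most $4B\rho$. Fact 1, applied to the linear process on $V$, gives

$$\Big\|\sup_aN(\phi_j(a)\xi)\Big\|_{L_q}\lesssim B\Lambda+\epsilon\min\{\rho,\rho^2/\sigma\}+L\rho\,J(\epsilon)/\sqrt n.$$

The same bound holds with $\zeta$ in place of $\xi$.

**The truncated part.** The variables $e_i=|\xi_i|+|\zeta_i|-2\sqrt{2/\pi}$ are independent, centered, and sub-Gaussian with a universal constant. Since $\chi_\tau$ is $2$-Lipschitz and vanishes at $0$, Fact 1 applies to $a\mapsto\langle\chi_\tau(a),e\rangle_n$ with $b\lesssim1$. So the last term of (A.4) contributes $\lesssim B\Lambda+B\sup_a\|\chi_\tau(a)\|_{1,n}$.

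Adding these bounds proves (4.1). ∎

## B Technical Tools

Besides symmetrization, contraction and Dudley's entropy bound, we use two concentration inequalities.

**Fact 3** (Bousquet, 2002, in moment form). *Let $\mathcal K$ be a class with $|k|\le b$ and $\|k\|\le v$ for all $k\in\mathcal K$. For $q\ge2$, the variable $S=\sup_k|(P_n-P)k|$ satisfies $\|S\|_{L_q}\lesssim\mathbb ES+v\sqrt{q/n}+bq/n$.*

**Fact 4** (Boucheron et al., 2013, Theorem 6.12). *Let $Z\ge0$ be a function of $n$ independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\log\mathbb Ee^{Z}\le(e-1)\mathbb EZ$. Consequently $\|Z\|_{L_q}\lesssim\mathbb EZ+q$.*

### B.1 Proof of Lemma 4.1

Write $\Gamma=\Gamma(\mathcal H,r)$. Since $r>\delta_n(\mathcal H)$, we have $\sigma_B\Gamma\le\delta_n(\mathcal H)\,r$. The hypothesis therefore gives

$$\Gamma+r\sqrt{q/n}+Bq/n\le3\eta r^2/\sigma_B.\tag{B.1}$$

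(i) Since $0\in\mathcal H(r)$, symmetrization, contraction, and the comparison of Rademacher with Gaussian averages give, for every $r>0$,

$$\mathbb E\sup_{h\in\mathcal H(r)}|(P_n-P)\phi(h)|\lesssim L\,\Gamma(\mathcal H,r).\tag{B.2}$$

Apply Fact 3 with $b=4BL$ and $v=Lr$, and use (B.1).

(ii) We have $\hat\rho^2\le r^2+\sup_h|(P_n-P)h^2|$. Apply (i) with $L=8B$.

(iii) Let $Z=(4B)^{-1}\mathbb E_\xi\sup_{h\in\mathcal H(r)}\sum_j\xi_jh(x_j,y_j)$, and let $Z_i$ be the same expression without the $i$th summand. Jensen's inequality gives $Z\ge Z_i$, and $|h|\le4B$ gives $Z-Z_i\le1$. A sum of suprema is at least the supremum of the sum, so $\sum_iZ_i\ge(n-1)Z$. Fact 4 now gives $\|\mathscr G_n(\hat A)\|_{L_q}\lesssim\Gamma+Bq/n$. Combine this with (ii) and (B.1). ∎

### B.2 Proof of Lemma 4.2

Entropy is nonincreasing in the scale. A change of variables therefore gives

$$D_{\mathcal H}(\lambda r)\le\lambda D_{\mathcal H}(r)\qquad(\lambda\ge1).\tag{B.3}$$

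This proves the last claim of the lemma. It also shows that $\sigma_BD_{\mathcal H}(r)\le r^2$ whenever $r^2>\mathrm{rate}_n(\mathcal H)$.

Let $\mathcal H\ni0$ be bounded by $4B$, take such an $r$, and let $s\ge r$. Put $X=\sigma_B\Gamma(\mathcal H,s)$, and let $\hat\rho$ be the empirical radius of $\mathcal H(s)$. Dudley's bound and (B.3) give

$$X\lesssim\sigma_B\,\mathbb ED_{\mathcal H}(\max\{\hat\rho,r\})\le r\,\mathbb E\max\{\hat\rho,r\}.$$

By (B.2), $\mathbb E\hat\rho^2\lesssim s^2+X$. Hence $X\lesssim rs+r\sqrt X$, and so $X\lesssim rs$. This shows that $\delta_n(\mathcal H)^2\lesssim\mathrm{rate}_n(\mathcal H)$.

It remains to compare entropies, as in Appendix E of SAAK. Let $Q$ be a law on $\mathcal X\times\mathcal Y$, with marginals $Q_x$ and $Q_y$. Let $Q'$ be the law of $x$ when $y\sim Q_y$ and $x\sim P(\cdot\mid y)$, and let $\bar Q=(Q_x+Q')/2$. By Jensen's inequality, for any bounded $f,f'$,

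$$\|h_f-h_{f'}\|_{L_2(Q)}\le\|f-f'\|_{L_2(Q_x)}+\|f-f'\|_{L_2(Q')}\le2\|f-f'\|_{L_2(\bar Q)}.$$

Cover centers may be clipped to $[-B,B]$, so $M(\mathcal F_{\mathrm{cnt}},2s)\le M(\mathcal F,s)$. The triangle inequality gives $M(\mathcal H_{\mathrm{cnt}},2s)\le M(\mathcal F,s)+M(\mathcal G,s)$. Consequently,

$$D_{\mathcal F_{\mathrm{cnt}}}(2r)\le2D_{\mathcal F}(r),\qquad D_{\mathcal H_{\mathrm{cnt}}}(2r)\le2D_{\mathcal F}(r)+2D_{\mathcal G}(r).$$

Therefore $\mathrm{rate}_n(\mathcal F_{\mathrm{cnt}})\le4\,\mathrm{rate}_n(\mathcal F)$ and $\mathrm{rate}_n(\mathcal H_{\mathrm{cnt}})\le4\max\{\mathrm{rate}_n(\mathcal F),\mathrm{rate}_n(\mathcal G)\}$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

We build a class $\mathcal G$ whose values are too coarse to fit the noise when $f=f_\star$, but which fit it well after a wrong $f$ has been subtracted. By scaling, assume $\sigma=1$. Let $\lambda=10^{-4}$.

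**The instance.** Take $\mathcal X=\{-1,0,1\}$ and $\mathcal Y=\{0,\dots,m\}$. Let $\mathcal F=\{0,f_1\}$ with $f_1(x)=5x$. Let $\mathcal G$ consist of all $g$ with $g(0)=0$ and $g(j)\in\{0,\pm4,\pm6\}$ for $j\ge1$. Put $f_\star=g_\star=0$.

Under $P$, each point $(\pm1,j)$ with $j\ge1$ has mass $\lambda/(2n)$, each point $(\pm1,0)$ has mass $\lambda^2m/(2n)$, and $(0,0)$ has the remaining mass. The test law multiplies the masses of $(\pm1,0)$ by $\nu$ and takes the difference from $(0,0)$. This is possible because $\nu m\le n$.

Then $\nu_y=1$ and $\nu_{x,y}=\nu$. By symmetry $\beta_f\equiv0$, so $\gamma=\infty$.

**Comparing the two candidates.** Let $\Delta=n\min_g\hat L(f_1,g)-n\min_g\hat L(0,g)$. Call an index $i$ *isolated* if $y_i\ne0$ and no other observation has the same value of $y$. Call it *bad* if $x_i\ne0$ and it is not isolated.

To bound the first minimum from above, set $g(y_i)=-5x_i+\mathrm{sign}(\xi_i)$ at isolated indices, and $g=0$ elsewhere. The loss is then $(|\xi_i|-1)^2$ at an isolated index and $(\xi_i-5x_i)^2$ at a bad one.

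In the second minimum, every $g$ has loss at least $\xi_i^2\mathbf 1\{|\xi_i|\le2\}$ at an isolated index, and at least $0$ at a bad one. All remaining indices have $(x_i,y_i)=(0,0)$ and contribute equally to both minima.

With $v(s)=(|s|-1)^2-s^2\mathbf 1\{|s|\le2\}$, we conclude that

$$\Delta\le\underbrace{\sum_{i=1}^n\mathbf 1\{y_i\ne0\}\,v(\xi_i)}_{\Delta_1}+\underbrace{\sum_{i\text{ bad}}\Big(|v(\xi_i)|+(\xi_i-5x_i)^2\Big)}_{\Delta_2}.$$

**Bounding the two sums.** We have $\mathbb E(|\xi_1|-1)^2=2-2\sqrt{2/\pi}<0.405$ and $\mathbb E\,\xi_1^2\mathbf 1\{|\xi_1|\le2\}>0.738$. So $\mathbb Ev(\xi_1)<-0.33$ and $\mathbb E|v(\xi_1)|<2$.

The sum $\Delta_1$ has independent terms, mean at most $-0.33\lambda m$, and variance $\lesssim\lambda m$. For $m_0$ large enough, Chebyshev's inequality gives $\Delta_1<-\lambda m/4$ with probability at least $0.95$.

The expected number of bad indices is at most

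$$n\cdot\frac{\lambda m}{n}\cdot\frac{(n-1)\lambda}{n}+\lambda^2m\le2\lambda^2m.$$

Given the covariates, each bad index contributes at most $2+26$ in expectation. So $\mathbb E\Delta_2\le56\lambda^2m$, and Markov's inequality gives $\Pr[\Delta_2\ge\lambda m/4]\le224\lambda<0.05$.

Thus $\Delta<0$ with probability at least $0.9$, and in that case every ERM has $\hat f=f_1$. Now $R_{\mathrm{train}}[f_1]\ge25\lambda m/n$. Since every $g\in\mathcal G$ vanishes at $0$, we also have $R_{\mathrm{test}}(f_1,g)\ge25\lambda^2\nu m/n$. ∎

### C.2 Proof of Proposition 3.2

Take $\mathcal X=\{-d_1,\dots,d_1\}$ and $\mathcal Y=\{0,\dots,d_2\}$. Let $\mathcal F$ be the odd functions with values in $\{0,\sigma\}$ at positive arguments. Let $\mathcal G$ be the $\{0,\sigma\}$-valued functions that vanish at $0$.

Form the cells $\{(j,0),(-j,0)\}$ for $1\le j\le d_1$, and $\{(0,k)\}$ for $1\le k\le d_2$. Under $P$, give each cell mass $1/(4n)$, spread uniformly over its points. Under $P_{\mathrm{test}}$, multiply the masses of the two kinds of cell by $\nu_1$ and $\nu_2$ respectively. Under both laws, put the remaining mass at $(0,0)$. Then $\beta_f\equiv0$, $\nu_{x,y}=\nu_1$ and $\nu_y=\nu_2$.

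Draw $(f_\star,g_\star)$ uniformly from $\mathcal F\times\mathcal G$. Each cell carries its own independent fair bit, and is missed by the sample with probability at least $3/4$. When a cell is missed, any estimator has expected squared error at least $\sigma^2/4$ at each of its points. The average test risk is therefore at least

$$\frac34\cdot\frac{\sigma^2}{4}\cdot\frac{\nu_1d_1+\nu_2d_2}{4n}.\qquad∎$$
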